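# On the density of exceptional points of the Wigner reaction matrix in a chaotic system with absorption

Claude

*Autonomous unpublished manuscript*

**Abstract.** With uniform absorption, the Wigner reaction matrix of a chaotic cavity is a non-Hermitian analytic function of the complex energy. At isolated values of energy and absorption two of its eigenvalues coalesce. We find the mean density of these exceptional points, jointly in the absorption and in the coalescing eigenvalue. The Hamiltonian is an $N\times N$ GOE or GUE matrix with a fixed number $M\ge2$ of equivalent channels, and $N\to\infty$ in the bulk, with absorption on the scale of the level spacing. For $M\ge 1$ the same computation gives the density of double resonances as the complex coupling constant varies. The two limiting densities have total mass $M-1$ and $M$ per level. They are derived rigorously from an exact finite-size formula for the circular ensembles.

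## 1. Introduction

Let waves enter a chaotic cavity through $M$ channels. In the Heidelberg model [1,2] the closed cavity is an $N\times N$ random Hamiltonian $H$, and the reaction and scattering matrices are
$$
K(z)=W^\dagger\frac1{z-H}W,\qquad S(z)=\frac{1-iK(z)}{1+iK(z)}.\tag{1}
$$
We take $H$ from the GOE ($\beta=1$) or the GUE ($\beta=2$), with limiting level density $\nu(E)=\sqrt{4-E^2}/2\pi$. The channels are equivalent: $W$ is a fixed $N\times M$ matrix, real if $\beta=1$, with $W^\dagger W=\gamma\mathbf 1_M$ and $\gamma>0$.

Uniform absorption corresponds to $\operatorname{Im}z>0$. The eigenvalues $\kappa$ of $K(z)$ then lie in the lower half-plane $\mathbb C_-$. Fix $|E|<2$, let $\Delta=1/N\nu(E)$ be the level spacing, and introduce the local variables
$$
z=E+\Delta\zeta,\quad \zeta=\omega+\frac{iy}{2\pi},\qquad \kappa=\gamma\Big(\frac E2+\pi\nu(E)k\Big),\quad k=u-iv,\qquad x=\frac{u^2+v^2+1}{2v}.\tag{2}
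$$
For broken time-reversal invariance, Fyodorov [3] obtained the mean density of these eigenvalues within the nonlinear $\sigma$-model. It is $v^{-2}$ times a function of $x$ and $y$.

One step in [3] assumes that the eigenvalues are distinct. At a given $z$ this holds almost surely. However, a collision is one complex condition, and energy and absorption together form one complex parameter. Collisions should therefore occur in an individual cavity, with no further tuning. We ask how many there are, at what absorption they occur, and where the eigenvalues meet.

Put $\Phi(z,\kappa)=\det(\kappa-K(z))$. The curve $\Phi=0$ has two kinds of exceptional points with $\operatorname{Im}z>0$, which we count with multiplicity:
$$
\text{type I:}\quad\Phi=\partial_\kappa\Phi=0,\qquad\qquad\text{type II:}\quad\Phi=\partial_z\Phi=0.\tag{3}
$$
At a point of type I, eigenvalues of $K(z)$, and hence of $S(z)$, coalesce. Type II is explained by the identity
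$$
\det(z-H-\kappa^{-1}WW^\dagger)=\kappa^{-M}\det(z-H)\,\Phi(z,\kappa).\tag{4}
$$
At such a point two resonances of the effective Hamiltonian $H+\bar\kappa^{-1}WW^\dagger$ merge at $\bar z$.

Both kinds are studied experimentally. Exceptional points of $S$ have been mapped in microwave graphs and cavities [4,5], and merging zeros of $S$ have been observed in perfect absorbers [6]. The closest theoretical work concerns branch points of closed systems $H_0+tH_1$ with a full-rank perturbation, from [7] to the series [8]. For open systems the mean density of resonances is known [2,9]. We know of no formula for the density of either type of point (3), even for two channels.

We find both densities as $N\to\infty$, for $\beta=1,2$ and every fixed $M$ (Theorem 2). For example, for two channels and preserved time-reversal invariance, the mean number of points of type I per level spacing and per unit of $y$ is
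$$
\mathcal P(y)=\frac{e^{-y}}{y}\,\frac{d}{dy}\frac{\sinh y}{y}+\Big(\int_y^\infty\frac{e^{-t}}{t}dt\Big)\frac{d^2}{dy^2}\frac{\sinh y}{y},\qquad\int_0^\infty\mathcal P(y)\,dy=1.\tag{5}
$$

We apply the Kac–Rice formula with the eigenvectors included among the unknowns. This idea was developed for ordinary eigenvalues in [10], where it is traced to Sommers and Iida. We also use the determinant averages of [11,12], and the relation between circular ensembles and random Hamiltonians from [13].

## 2. Derivation of the main results

### 2.1 Outline of the method

Let $U$ be an $N\times N$ matrix from the COE ($\beta=1$) or the CUE ($\beta=2$). Write $N=m+n$ with $m\ge2$ and $n\ge1$. Let $P$ project on the first $m$ coordinates, let $Q=1-P$, and set
$$
\Lambda=sP+wQ,\qquad\chi(s,w)=\det(U-\Lambda).
$$
A *branch point* is a solution of $\chi=\partial_s\chi=0$ with
$$a:=|s|^2<1<b:=|w|^2.$$
The maps $U\mapsto OUO$ with $O=e^{i\phi}P+e^{i\phi'}Q$ preserve both ensembles. The mean distribution of branch points is therefore uniform in $\arg s$ and $\arg w$. We write $\varrho_\beta(a,b)\,da\,db$ for their mean number in $da\,db$.

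There are almost surely at most $n(m-1)$ branch points. Indeed, the discriminant of $\chi$ in $s$ is a polynomial in $w$ of degree at most $2n(m-1)$, and by unitarity its roots are symmetric under $w\mapsto1/\bar w$. It is nonzero for generic diagonal $U$, and hence almost surely.

To connect this with (3), take $m=M$ for the moment and write $U=(1-iH)/(1+iH)$. Then $H$ has Haar-distributed eigenvectors and level density $1/\pi(1+E^2)$ [13]. Let $K(z)$ be the upper $M\times M$ block of its resolvent, and put
$$
s=\frac{k+i}{k-i},\qquad w=e^{-2\pi i\zeta/N},\qquad z=\tan\frac{\pi\zeta}N.\tag{6}
$$
The matrix $\Lambda$ is the same Cayley transform of $-k^{-1}P+zQ$. By (4), $\chi$ equals
$$\det\big(k-(1+zk)K(z)\big)\tag{7}$$
up to a nonvanishing factor, for $\zeta$ in a compact subset of $\mathbb C_+$ and large $N$. We call (7) the *circular model*. Its points of types I and II are defined as in (3), with derivatives in $k$ and $\zeta$.

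Points of type I are the branch points for $(m,n)=(M,N-M)$. For type II, replace $U,\Lambda$ by their inverses and exchange the two blocks. This turns points of type II into branch points for $(m,n)=(N-M,M)$. Nothing is lost at $s=0$, because $\chi(0,w)$ almost surely has simple roots. Thus one function $\varrho_\beta$ describes both types.

The Gaussian and circular models have a common limit,
$$
\mathcal K(\zeta)=\frac1\pi\lim_{L\to\infty}\sum_{|\epsilon_j|<L}\frac{g_jg_j^\dagger}{\zeta-\epsilon_j}.\tag{8}
$$
Here $\{\epsilon_j\}$ is the $\mathrm{Sine}_\beta$ process of unit density. The $g_j$ are independent standard Gaussian vectors in $\mathbb R^M$ or $\mathbb C^M$, with $\langle g_jg_j^\dagger\rangle=1$. Scalar random functions of this kind are studied in [14]. Exceptional points of $\mathcal K$ are defined through $\det(k-\mathcal K(\zeta))$.

A *test function* will mean a bounded continuous $\varphi(\zeta,k)$ on $\mathbb C_+\times\mathbb C_-$ that vanishes for $\zeta$ outside a compact set. Put $\sigma=M-1$ for type I and $\sigma=M$ for type II. Appendix B proves the following.

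**Proposition.** *For fixed $M$ and either type:*

1. *The exceptional points $(\zeta,k)$ of the Gaussian model and of the circular model converge in law to those of $\mathcal K$.*
2. *For the Gaussian model and every test function, $\langle\sum\varphi(\zeta,k)\rangle$ converges to the corresponding mean for $\mathcal K$.*
3. *The mean number of exceptional points of $\mathcal K$ with $0\le\omega<1$ and $y>0$ is $\sigma$.*

Suppose that the mean density in the circular model converges locally uniformly to a limit. By part 1 and Fatou's lemma, that limit dominates the mean measure for $\mathcal K$. The circular model has at most $n(m-1)\le\sigma N$ points in a period $0\le\omega<N$, so the limit has mass at most $\sigma$ per unit of $\omega$. By part 3 the two measures coincide. By part 2 they also give the answer for the Gaussian model.

It therefore suffices to compute $\varrho_\beta$ and to take its locally uniform limit.

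### 2.2 Computations for the circular ensembles

Write $X=U-\Lambda$. Almost surely $\dim\ker X\le1$ for all $s,w$. To see this, recall that matrices of corank at least two have codimension four among complex matrices, and three among complex symmetric matrices. Adding the two-parameter family $\Lambda$ leaves them inside a proper algebraic subset, which has CUE, respectively COE, measure zero.

Let $\psi,\eta$ be unit vectors with $X\psi=0$ and $\eta^\dagger X=0$. For $\beta=1$ we take $\eta=\bar\psi$. The adjugate of $X$ is a nonzero multiple of $\psi\eta^\dagger$, so $\partial_s\chi=0$ is equivalent to $\eta^\dagger P\psi=0$. Branch points thus correspond one to one to the zeros of
$$
\Psi=(X\psi,\ \psi^TP\psi)\quad(\beta=1),\qquad\Psi=\big(X\psi,\ \eta^\dagger X|_{\psi^\perp},\ \eta^\dagger P\psi\big)\quad(\beta=2).
$$
The unknowns are $s,w$ and the $\beta$ unit vectors modulo phases. Each vector ranges over a projective space of volume $\pi^{N-1}/(N-1)!$. Local choices of phases and orthonormal frames do not affect what follows.

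By rotation invariance we may evaluate the density at $s,w>0$. At a zero of $\Psi$, unitarity gives $|\Lambda\psi|=|\Lambda\eta|=1$, that is,
$$
|P\psi|^2=|P\eta|^2=A:=\frac{b-1}{b-a},\qquad|Q\psi|^2=|Q\eta|^2=B:=\frac{1-a}{b-a}.
$$
Define $r\in[0,1]$ by $|\eta^\dagger Q\psi|^2=B^2r$, and put $c=|\eta^\dagger\Lambda\psi|$. Then $c^2=bB^2r<1$.

Along its zero set, $\Psi$ is a submersion jointly in $U$ and the unknowns. Since $c<1$, varying $U$ moves $U\psi$ in all directions along the unit sphere. For $\beta=2$, with $U\psi$ fixed, it also moves $\eta^\dagger U|_{\psi^\perp}$ along the sphere of radius $\sqrt{1-c^2}$. The radial directions come from varying $|P\psi|$ and $|P\eta|$, because $a\neq b$. The last component is varied by rotating $P\psi$.

Hence $\delta(\Psi)$ is a well-defined measure on the zero set. Apply Sard's theorem and the area formula to the projection of this set on $U$. They show that all zeros are almost surely nondegenerate, and that their mean density is $\langle\delta(\Psi)|J|^2\rangle$. Here $J$ is the determinant of the differential of $\Psi$, which at a zero is complex linear in $\dot s,\dot w,\dot\psi,\dot\eta^\dagger$.

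**The Jacobian.** Let $X_0:\psi^\perp\to\eta^\perp$ be the restriction of $X$, and put
$$
D_0=|\det X_0|,\qquad D_1=D_0\,|\eta^\dagger PX_0^{-1}P\psi|.
$$
The variation of $X\psi$ has component $-\dot w\,\eta^\dagger Q\psi$ along $\eta$. Up to multiples of $\dot w$, the other components of $\dot\Psi$ are
$$
X_0\dot\psi-\dot sP\psi,\qquad\dot\eta^\dagger X_0-\dot s\,\eta^\dagger P,\qquad\dot\eta^\dagger P\psi+\eta^\dagger P\dot\psi .
$$
For $\beta=1$ the second is absent and the third is $2\eta^\dagger P\dot\psi$. Taking a Schur complement gives
$$
|J|^2=4B^2r\,D_1^2\,D_0^{2(\beta-1)}.\tag{9}
$$
Also $|\partial_w\chi|=B\sqrt r\,D_0$ and $|\partial_s^2\chi|=2D_1$. So all branch points almost surely have multiplicity one.

**The delta functions.** Let $e,e'$ be independent uniform unit vectors in $\mathbb C^j$, $j\ge2$. The variables $e'^\dagger e$ and $e^Te$ have the densities
$$
\frac{j-1}\pi(1-|t|^2)^{j-2}\qquad\text{and}\qquad\frac{j-1}{2\pi}(1-|t|^2)^{(j-3)/2}\tag{10}
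$$
in the unit disc. The second follows from the real Wishart law for the Gram matrix of the real and imaginary parts of a Gaussian vector.

For the CUE, $U\psi$ is uniform on the sphere. Given $U\psi$, the vector $\eta^\dagger U|_{\psi^\perp}$ is uniform on its sphere. Therefore
$$
\big\langle\delta(X\psi)\,\delta(\eta^\dagger X|_{\psi^\perp})\big\rangle=\frac{(N-1)!\,(N-2)!}{\pi^{2N-1}}\,\frac{\delta(|\Lambda\psi|^2-1)\,\delta(|\Lambda\eta|^2-1)}{(1-c^2)^{N-2}}.
$$
For the COE, write $U=O^TO$ with $O$ Haar unitary. The component $\psi^TU\psi$ has the second law (10) with $j=N$, and the other components of $U\psi$ are isotropic. The density of $U\psi$ relative to the uniform law is thus the ratio of the two densities (10), so
$$
\langle\delta(X\psi)\rangle=\frac{(N-1)!}{2\pi^N}\,\frac{\delta(|\Lambda\psi|^2-1)}{(1-c^2)^{(N-1)/2}}.
$$

**Integration over the vectors.** For a uniform unit vector, $|P\psi|^2$ has the Beta$(m,n)$ law, and the directions of $P\psi$ and $Q\psi$ are uniform and independent of it and of each other. Each radial delta function therefore averages to
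$$
\Theta=\frac{(N-1)!}{(m-1)!\,(n-1)!}\,\frac{A^{m-1}B^{n-1}}{b-a}.
$$
By (10), $\delta(\eta^\dagger P\psi)$ averages to $\beta(m-1)/2\pi A^2$, and $r$ has the law
$$
\tfrac{\beta(n-1)}2(1-r)^{\beta(n-1)/2-1}dr\quad(n\ge2),\qquad r=1\quad(n=1).\tag{11}
$$
We denote the average over (11) by $\langle\cdot\rangle_r$. The phases of $s$ and $w$ turn $d^2s\,d^2w$ into $\pi^2da\,db$. Collecting the factors,
$$
\varrho_1=(m-1)\Theta\frac{B^2}{A^2}\Big\langle\frac{r\,\langle D_1^2\rangle_V}{(1-c^2)^{(N-1)/2}}\Big\rangle_r,\qquad
\varrho_2=\frac{4(m-1)}{N-1}\Theta^2\frac{B^2}{A^2}\Big\langle\frac{r\,\langle D_0^2D_1^2\rangle_V}{(1-c^2)^{N-2}}\Big\rangle_r.\tag{12}
$$
Here $V$ is the part of $U$ left free by the conditions $U\psi=\Lambda\psi$ and $U\Lambda\eta=\eta$. It is an isometry from $\mathcal E=\{\psi,\Lambda\eta\}^\perp$ onto $\mathcal F=\{\Lambda\psi,\eta\}^\perp$. By invariance, it is a CUE matrix of size $N-2$ when $\beta=2$. When $\beta=1$ we have $\mathcal F=\bar{\mathcal E}$, and in conjugate bases $V$ is a COE matrix.

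**The determinants.** For $0\le p\le1$ put $q=1-p$ and
$$
l_a=p+qa,\qquad l_b=p+qb,\qquad\mu=pa+qb,\qquad\Omega=l_a^{m-2}l_b^{n-2},
$$
$$
h_0=pq(b-a)^2+br\,l_a^2,\qquad h_1=\mu^2+br\,pq(1-a)^2 .
$$
With primes denoting the same quantities at $p'$, define
$$
I_1=\int_0^1pq\,\Omega\,h_1\,dp,\qquad I_2=\int_0^1\!\!\int_0^1(p-p')^2\,\Omega\,\Omega'\,\big(h_1h_0'+a^2br\,l_bl_b'\big)\,dp\,dp'.
$$
Appendix A shows that
$$
\langle D_1^2\rangle_V=\frac{N(N+1)A^4}{(1-c^2)^2}I_1,\qquad\langle D_0^2D_1^2\rangle_V=\frac{N^2(N^2-1)(b-a)^2A^6B^2}{4(1-c^2)^4}I_2.\tag{13}
$$
Substituting in (12) proves the following.

**Theorem 1.** *For the COE and the CUE of size $N=m+n$, with $m\ge2$ and $n\ge1$, the mean densities of branch points in $0<a<1<b$ are*
$$
\varrho_1=\frac{(N+1)!}{(m-2)!\,(n-1)!}\,\frac{A^{m+1}B^{n+1}}{b-a}\Big\langle\frac{r\,I_1}{(1-bB^2r)^{(N+3)/2}}\Big\rangle_r,\tag{14}
$$
$$
\varrho_2=\frac{N!\,(N+1)!\,A^{2m+2}B^{2n+2}}{(m-1)!\,(m-2)!\,(n-1)!^2}\Big\langle\frac{r\,I_2}{(1-bB^2r)^{N+2}}\Big\rangle_r.\tag{15}
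$$

As a check of the constants, take $(m,n)=(2,1)$. Then $\int\varrho_1db=2/(1+a)^2$ and $\int\varrho_2\,db=4(1-a)/(1+a)^3$. Each integrates over $a$ to $n(m-1)=1$.

### 2.3 Passing to the limit $N\to\infty$

Under (6) we have $|s|^2=(x-1)/(x+1)$ and $dx\,d\arg s=du\,dv/v^2$. A unit interval of $\omega$ covers a fraction $1/N$ of the circle. The mean measure in the circular model thus has the form
$$R_N(x,y)\,\frac{du\,dv}{2\pi v^2}\,d\omega\,dy,\qquad R_N\,dx\,dy=\frac{\varrho_\beta\,da\,db}N.$$

**Type I.** Here $m=M$, $a=(x-1)/(x+1)$ and $b=e^{2y/N}$. Put $q=(1+\lambda)/2$. Locally uniformly in $x\ge1$ and $y>0$,
$$
NA\to y(x+1),\qquad(Bl_b)^N\to e^{-y(x-\lambda)},\qquad N(1-bB^2)\to2xy,
$$
$$
l_a=\frac{x-\lambda}{x+1},\qquad\mu\to\frac{x+\lambda}{x+1},\qquad\frac{da\,db}N\sim\frac{4\,dx\,dy}{N^2(x+1)^2}.
$$
The substitution $r=\tau/(1+\tau)$ turns the averages in (14) and (15) into
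$$
\frac{\beta(n-1)}2\int_0^\infty\tau(1+\tau)^{\beta(M+2)/2-1}\,I_\beta\,\big[1+(1-bB^2)\tau\big]^{-\beta(N+1)/2-1}d\tau .
$$
The last factor tends to $e^{-\beta xy\tau}$. For any fixed $j$ it is at most $C_j(1+\tau)^{-j}$ once $N$ is large. This gives locally uniform convergence of $R_N$.

**Type II.** Here $n=M$, $a=e^{-2y/N}$ and $b=(x+1)/(x-1)$. Put $q=(1-\lambda)/2$. Then
$$
\frac{NB}{x-1}\to y,\qquad(Al_a)^N\to e^{-y(x-\lambda)},\qquad NbB^2\to0,
$$
$$
\mu\to l_b=\frac{x-\lambda}{x-1},\qquad\frac{da\,db}N\sim\frac{4\,dx\,dy}{N^2(x-1)^2}.
$$
Only low moments of (11) survive. They are $\langle r\rangle_r=2/(M+1)$ for $\beta=1$, and $\langle r\rangle_r=1/M$, $\langle r^2\rangle_r=2/M(M+1)$ for $\beta=2$. All powers of $x-1$ cancel already at finite $N$, so the convergence is uniform up to $x=1$. For $M=1$ the factor $l_b^{-1}$ in $\Omega$ is harmless, because $l_b$ divides $h_0$ and $h_1$ at $r=1$.

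The argument of Section 2.1 now gives the main result. To state it, write
$$T(\lambda)=(x-\lambda)^{M-2}e^{-y(x-\lambda)},\qquad r=\frac\tau{1+\tau}.$$
All integrals over $\lambda$ and $\lambda'$ run over $[-1,1]$.

**Theorem 2.** *Consider the model (1) with $H$ from the GOE or the GUE, a fixed number $M$ of equivalent channels, and fixed $|E|<2$. For every test function, the sum over exceptional points of either type satisfies*
$$
\lim_{N\to\infty}\Big\langle\sum\varphi(\zeta,k)\Big\rangle=\int\varphi\;R_\beta(x,y)\,\frac{du\,dv}{2\pi v^2}\,d\omega\,dy .
$$
*For type I and $M\ge2$,*
$$
R^{\rm I}_1=\frac{y^{M+1}}{8(M-2)!}\int_0^\infty\! d\tau\,\tau(1+\tau)^{M/2}e^{-xy\tau}\!\int\! d\lambda\,(1-\lambda^2)\,T(\lambda)\big[(x+\lambda)^2+r(1-\lambda^2)\big],\tag{16}
$$
$$
\begin{aligned}
R^{\rm I}_2={}&\frac{y^{2M+2}}{4(M-1)!\,(M-2)!}\int_0^\infty\! d\tau\,\tau(1+\tau)^{M+1}e^{-2xy\tau}\!\iint\! d\lambda\,d\lambda'\,(\lambda-\lambda')^2\,T(\lambda)T(\lambda')\\
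&\times\Big\{\big[(x+\lambda)^2+r(1-\lambda^2)\big]\big[1-\lambda'^2+r(x-\lambda')^2\big]+r(x^2-1)^2\Big\}.
\end{aligned}\tag{17}
$$
*For type II and $M\ge1$,*
$$
R^{\rm II}_1=\frac{y^{M+1}}{2(M+1)(M-1)!}\int d\lambda\,(1-\lambda^2)(x-\lambda)^Me^{-y(x-\lambda)},\tag{18}
$$
$$
\begin{aligned}
R^{\rm II}_2={}&\frac{y^{2M+2}}{4\,M!\,(M-1)!}\iint d\lambda\,d\lambda'\,(\lambda-\lambda')^2\,T(\lambda)T(\lambda')\,(x-\lambda)\\
&\times\Big[(x-\lambda)(1-\lambda'^2)+\frac{2(x^2-1)(2x-\lambda-\lambda')}{M+1}\Big].
\end{aligned}\tag{19}
$$
*The integrals of $R^{\rm I}_\beta$ and $R^{\rm II}_\beta$ over $x>1$, $y>0$ are $M-1$ and $M$ respectively.*

The following remarks concern these limiting densities. Write $\mathcal P_\beta(y)=\int_1^\infty R^{\rm I}_\beta\,dx$ for the number of eigenvalue collisions per level and per unit of absorption.

**Remark 1 (two channels).** Let $M=2$ and $\beta=1$. The function
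$$j(y)=\frac14\int(1-\lambda^2)e^{y\lambda}d\lambda=\frac1y\frac d{dy}\frac{\sinh y}y$$
satisfies $yj''+4j'=yj$. The $\tau$-integral in (16) is elementary, and
$$
R^{\rm I}_1=e^{-xy}\Big[\frac{x^3y+xy+2}{2x^3}\,j+\frac{(yj)'}x\Big].
$$
Integration over $x$ gives (5). In particular, $\mathcal P_1(y)\sim\frac13\ln(1/y)$ as $y\to0$.

**Remark 2 (weak and strong absorption).** For $M\ge3$, put $x=t/y$ and let $y\to0$. The integrands for $\mathcal P_\beta/y^{\beta-1}$ are bounded by a constant times
$$t^{\beta M}\tau(1+\tau)^{\beta(M+2)/2-1}e^{-\beta t(1+\tau)},$$
which is integrable. Dominated convergence leaves Gamma and Beta integrals, with the result
$$
\mathcal P_1(y)\to\frac{2(M-1)}{3(M-2)},\qquad\mathcal P_2(y)\sim\frac{(2M)!}{3\cdot4^{M-1}(M-2)\,M!\,(M-1)!}\;y .
$$
The exponent $\beta-1$ does not grow with $M$, in contrast to the exponent $\beta M/2-1$ for narrow resonances [2,9].

For $y\to\infty$ and $M\ge2$, rescale $x-1$, $1-\lambda$, $1-\lambda'$ and $\tau$ by $1/y$. The integrands are then bounded by a polynomial times a decaying exponential, and in both symmetry classes
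$$\mathcal P_\beta(y)\sim\frac{M(M-1)}{2y^2}.$$

**Remark 3 (braiding).** When the energy is swept at fixed absorption, the eigenvalues form a braid. Each half-turn of a pair changes the argument of $F^{\rm I}=\prod_{i<j}(k_i-k_j)^2$ by $\pm2\pi$. For the limiting matrix $\mathcal K$, Eq. (B.4) below and the Cauchy–Riemann equations give, as distributions in $y$,
$$
\frac1{2\pi}\big\langle\partial_\omega\arg F^{\rm I}\big\rangle=\int_y^\infty\mathcal P_\beta(y')\,dy'.
$$
So the mean signed number of exchanges per level counts the exceptional points lying at higher absorption. An analogous relation between complex time delay and resonances was found in [15].

**Remark 4 (double resonances).** Integrating (18) over $y$ gives
$$
\int_0^\infty R_1^{\rm II}\,dy=M\Big(x\ln\frac{x+1}{x-1}-2\Big).
$$
With time-reversal invariance, the normalized distribution of the couplings at which resonances merge is therefore the same for every $M$.

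In summary, both families of branch points of $\det(\kappa-K(z))=0$ have explicit mean densities in the orthogonal and unitary classes. The derivation uses equivalent channels and an invariant ensemble. It does not cover unequal couplings or the localized systems also treated in [3].

## Appendix A: averages of the determinants

We prove (13). Let $Y_1,Y_2$ be square matrices of size $N-2$, and put $G(p)=\det(pY_1^\dagger Y_1+qY_2^\dagger Y_2)$. For $V$ from the CUE, Theorem 1(i) of [11], with the substitution $t=p/q$, states that
$$
\big\langle|\det(VY_1-Y_2)|^4\big\rangle=\frac{N^2(N^2-1)}2\int_0^1\!\!\int_0^1(p-p')^2G(p)G(p')\,dp\,dp'.\tag{A.1}
$$
For $V$ from the COE, with $Y_1$ invertible and $Y_2Y_1^{-1}$ symmetric,
$$
\big\langle|\det(VY_1-Y_2)|^2\big\rangle=N(N+1)\int_0^1pq\,G(p)\,dp.\tag{A.2}
$$

To prove (A.2), use Takagi's factorization to reduce to $Y_1=1$ and diagonal $Y_2$. Expand the determinant in principal minors of $V$. Distinct minors are uncorrelated, by invariance under diagonal phases. For the COE of size $d$, the $j$-th coefficient of the characteristic polynomial has mean square modulus $1+j(d-j)/(d+1)$ [12]. Each principal minor of order $j$ therefore has mean square modulus
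$$
\frac{(j+1)!\,(d-j+1)!}{(d+1)!}=(d+2)(d+3)\int_0^1p^{j+1}q^{d-j+1}dp .
$$
Summing over the minors with $d=N-2$ gives (A.2).

**Reduction to size $N-2$.** Choose phases so that $\eta^\dagger\Lambda\psi=c$. The vectors
$$e_1=P\psi/\sqrt A,\qquad e_2=P\eta/\sqrt A,\qquad e_3=Q\psi/\sqrt B$$
are orthonormal. Complete them to an orthonormal basis by a list $\mathbf e$ of eigenvectors of $\Lambda$. Of these, $m-2$ have eigenvalue $s$ and $n-1$ have eigenvalue $w$. Put
$$
f=\sqrt A\,e_3-\sqrt B\,e_1,\qquad\tilde f=s\sqrt A\,e_3-w\sqrt B\,e_1 .
$$
Then $(e_2,f,\mathbf e)$ and $(e_2,\tilde f,\mathbf e)$ are orthonormal bases of $\psi^\perp$ and $(\Lambda\psi)^\perp$.

Define $\tilde\Lambda:\psi^\perp\to(\Lambda\psi)^\perp$ to agree with $\Lambda$ on $e_2$ and $\mathbf e$, and set $\tilde\Lambda f=(w/s)\tilde f$. The map $\tilde X=U-\tilde\Lambda$ agrees with $X$ on $e_2$ and $\mathbf e$, while
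$$
Xf=\tilde Xf-\frac{(b-a)\sqrt B}s\,e_1.\tag{A.3}
$$
Since $e_1\perp\eta$, the range of $\tilde X$ lies in $\mathcal F$. Thus $\tilde X=V\Pi_{\mathcal E}-\Pi_{\mathcal F}\tilde\Lambda$, where $\Pi$ denotes orthogonal projection.

Let $Z_0=(e_2,\mathbf e)$ and $Z_1=(f,\mathbf e)$, and let $d_i=\det(\tilde XZ_i)$ in an orthonormal basis of $\mathcal F$. Inside $\eta^\perp$, the distance from $e_1$ to the hyperplane $\mathcal F$ is $\sqrt{aA/(1-c^2)}$. By definition $D_0=|\det(Xe_2,Xf,X\mathbf e)|$, and by Cramer's rule $D_1=A\,|\det(e_1,Xf,X\mathbf e)|$. Hence (A.3) gives
$$
D_0^2=\frac{(b-a)^2AB}{1-c^2}|d_0|^2,\qquad D_1^2=\frac{aA^3}{1-c^2}|d_1|^2.\tag{A.4}
$$

**The Gram determinants.** The unit vector $\xi=(\Lambda\eta-c\psi)/\sqrt{1-c^2}$ spans $\psi^\perp\ominus\mathcal E$, and $U\xi$ spans $(\Lambda\psi)^\perp\ominus\mathcal F$. From $(U\xi)^\dagger\tilde X=0$ we get $\tilde\Lambda^\dagger U\xi=\xi$. Therefore, on $\psi^\perp$,
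$$
\mathcal G:=p\,\Pi_{\mathcal E}+q\,\tilde\Lambda^\dagger\Pi_{\mathcal F}\tilde\Lambda=p+q\,\tilde\Lambda^\dagger\tilde\Lambda-\xi\xi^\dagger .
$$
This is a diagonal matrix minus a matrix of rank one.

Let $\xi_0,\xi_1\ge0$ be the components of $\xi$ along $e_2$ and $f$. Its remaining part $\xi_*$ lies in the range of $Q$, and
$$
(1-c^2)\,\big(\xi_0^2,\ \xi_1^2,\ |\xi_*|^2\big)=\big(aA,\ brAB,\ bB(1-r)\big).
$$
With $\theta_0=l_a$ and $\theta_1=\mu/a$, the rank-one determinant formula gives
$$
G_{ij}:=\det(Z_i^\dagger\mathcal GZ_j)=\Omega\,\big[\delta_{ij}\theta_i(l_b-|\xi_*|^2)-l_b\,\xi_i\xi_j\big].
$$
The relations $p+q=A+B=aA+bB=1$ imply
$$
(1-c^2)l_b-bB(1-r)=A(\mu+brB\,l_a),\qquad l_a\mu-a\,l_b=pq(b-a)(1-a).
$$
Consequently
$$
G_{00}=\frac{\Omega AB\,h_0}{1-c^2},\qquad G_{11}=\frac{\Omega A\,h_1}{a(1-c^2)},\qquad G_{01}=G_{10}=-\frac{\Omega A\sqrt{abrB}\;l_b}{1-c^2}.\tag{A.5}
$$

**The unitary case.** Apply (A.1) to $d_1+td_0=\det\tilde X(f+te_2,\mathbf e)$. Here $G=G_{11}+(t+\bar t)G_{01}+|t|^2G_{00}$. Comparing coefficients of $t\bar t$ gives
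$$
\langle|d_0d_1|^2\rangle=\frac{N^2(N^2-1)}4\iint(p-p')^2\big(G_{11}G_{00}'+G_{01}G_{01}'\big)\,dp\,dp'.
$$
With (A.4) and (A.5), this is the second formula in (13).

**The orthogonal case.** Take $Y_1=\Pi_{\mathcal E}Z_1$ and $Y_2=\Pi_{\mathcal F}\tilde\Lambda Z_1$, in conjugate bases of $\mathcal E$ and $\mathcal F$. The matrix $Y_1$ is invertible because $\xi_0\ne0$. Since $e_1=\bar e_2$, we have $Z_1^Te_1=0$, and (A.3) gives
$$Y_1^T(VY_1-Y_2)=Z_1^T\tilde XZ_1=Z_1^TXZ_1 .$$
This matrix is symmetric, hence so is $Y_2Y_1^{-1}$. Now (A.2) applies with $G=G_{11}$ and gives the first formula in (13).

## Appendix B: the limiting reaction matrix

We prove the Proposition. Let $\epsilon_j=(E_j-E)/\Delta$ be the rescaled eigenvalues of $H$, and put $\nu_N(\epsilon)=\nu(E+\Delta\epsilon)/\nu(E)$. For the circular model use $E=0$, $\gamma=1$ and $\nu(E')=1/\pi(1+E'^2)$. We need three known facts.

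* In both models $\{\epsilon_j\}$ converges in law to $\mathrm{Sine}_\beta$ [16].
* By Theorems 1 and 7 of [17], the number $\mathcal N(I)$ of levels in an interval satisfies, uniformly in $N$ and $I$,
$$\Big\langle\Big(\mathcal N(I)-\int_I\nu_N\Big)^2\Big\rangle\le C\log(2+|I|).\tag{B.1}$$
The same holds for $\mathrm{Sine}_\beta$, with $\nu_N=1$.
* A real polynomial $Y$ of degree at most $d$ in Gaussian variables, with $\langle Y^2\rangle=1$, satisfies $\operatorname{Prob}(|Y|\le t)\le Cd\,t^{1/d}$ [18].

**Proof of part 1.** The eigenvectors of $H$ are Haar distributed and independent of its eigenvalues. Hence, in law,
$$
\frac{K(E+\Delta\zeta)}\gamma=\nu(E)\,\Gamma^{-1/2}\sum_j\frac{g_jg_j^\dagger}{\zeta-\epsilon_j}\,\Gamma^{-1/2},\qquad\Gamma=\frac1N\sum_jg_jg_j^\dagger\to1 .
$$
The terms with $|\epsilon_j|<L$ converge in law. In the other terms write $g_jg_j^\dagger=(g_jg_j^\dagger-1)+1$, and keep $\zeta$ in a fixed disc.

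By (B.1), the centred part has mean square $O(1/L)$. Integration by parts and (B.1) show that the scalar part differs from $\int_{|\epsilon|>L}\nu_N\,d\epsilon/(\zeta-\epsilon)$ by $O(L^{-1}\log L)$ in $L^2$. Multiplied by $\nu(E)$, this integral equals
$$\mathrm{p.v.}\!\int\frac{\nu(E')\,dE'}{E-E'}+O(1/L)+o(1)\qquad(N\to\infty).$$
The principal value is $E/2$ in the Gaussian model and $0$ in the circular one.

By analyticity, these estimates hold for the supremum over a smaller disc. They show that the limit (8) exists in probability and is meromorphic in $\mathbb C$. They also show that $(K/\gamma-E/2)/\pi\nu(E)\to\mathcal K$ in law, locally uniformly in $\mathbb C_+$.

By (B.3) below, the exceptional points of $\mathcal K$ are isolated. Isolated common zeros of two analytic functions of two variables are stable, with multiplicities, under locally uniform convergence. This proves part 1. Since $\operatorname{Im}\mathcal K<0$, the eigenvalues above a compact set of $\zeta$ stay in a compact subset of $\mathbb C_-$. So in the Gaussian model $\sum\varphi$ converges in law for every test function.

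**A logarithmic bound.** For an analytic matrix function with eigenvalues $k_i(\zeta)$, put
$$
F^{\rm I}=\prod_{i<j}(k_i-k_j)^2,\qquad F^{\rm II}=F^{\rm I}\prod_ik_i'.
$$
Up to sign, these are the resultants in $k$ of the characteristic polynomial with its $k$- and $\zeta$-derivatives. Their zeros are therefore the $\zeta$-coordinates of the exceptional points, with multiplicities. Each $F$ is a homogeneous polynomial in the entries of the matrix and of its derivative. It is unchanged when a scalar is added to the matrix while the derivative is kept fixed.

In the Gaussian model we may use, instead of $K$, the matrix
$$
\Sigma_N=-\frac{\gamma K^{-1}}{\pi\nu(E)}=\frac{H_{11}-z}{\pi\nu(E)}+\frac1\pi\sum_j\frac{g_jg_j^\dagger}{\zeta-\epsilon_j},\tag{B.2}
$$
which has the same exceptional values of $\zeta$. This is the Schur complement formula, in a basis where the channels are the first $M$ coordinates. Here $H_{11}$ is the $M\times M$ block and the $\epsilon_j$ now come from the complementary block. The $g_j$ are exactly Gaussian and independent of both. By interlacing, (B.1) still holds.

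We claim that for $\mathcal K$ and all $\zeta\in\mathbb C_+$,
$$
\big\langle\log^2|F(\zeta)|\big\rangle\le C\,\big(1+\log^2\operatorname{Im}\zeta\big),\tag{B.3}
$$
and that the same holds for $\Sigma_N$ on compact subsets of $\mathbb C_+$, uniformly in large $N$.

For the positive part of the logarithm, replace $g_jg_j^\dagger$ by $g_jg_j^\dagger-1$ in the matrix. The mean square norm of the result and the mean norm of the derivative are both at most
$$C\Big(1+\Big\langle\sum_j|\zeta-\epsilon_j|^{-2}\Big\rangle\Big)\le C'\big(1+(\operatorname{Im}\zeta)^{-2}\big).$$
This gives the required bound for $\log_+|F|$.

For the negative part, label the $M$ levels nearest to $\zeta$ by $1,\dots,M$, and let $L=1+\max_{j\le M}|\zeta-\epsilon_j|$. Condition on everything except $g_1,\dots,g_M$. Then $F$ is a polynomial of bounded degree in these vectors. Its top homogeneous part is the function $F$ of the matrix $\pi^{-1}\sum_{j\le M}g_jg_j^\dagger/(\zeta-\epsilon_j)$.

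Evaluate this part with $g_j$ along the $j$-th axis and $|g_j|^2=j|\zeta-\epsilon_j|/L\le M$. The eigenvalues then have moduli $j/\pi L$, and their derivatives have moduli at least $1/\pi L^2$. So some coefficient of $F$ is at least $C^{-1}L^{-M(M+1)}$ in modulus. By equivalence of norms, the same bound holds for its conditional $L^2$ norm. Applying [18] to the real or imaginary part gives
$$\langle\log_-^2|F|\rangle\le C\big(1+\langle\log^2L\rangle\big).$$

By (B.1), the probability of fewer than $M$ levels within distance $t$ of $\omega$ is $O(t^{-2}\log t)$. For finite $N$ this holds up to $t=N$, and beyond that we use $L\le CN(1+\|H\|)$ and the Cauchy–Schwarz inequality. This proves (B.3).

**Proof of part 2.** Take a smooth $\phi\ge0$, compactly supported in $\mathbb C_+$ and equal to one on a given compact set. The number of zeros of $F$ in that set is at most $\frac1{2\pi}\int\nabla^2\phi\,\log|F|\,d^2\zeta$. By (B.3) for $\Sigma_N$, this is bounded in $L^2$ uniformly in $N$. The sums $\sum\varphi$ are thus uniformly integrable, and their means converge.

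**Proof of part 3.** We first examine $F$ on the real axis. Fix all the data except $M$ of the vectors, and collect these in a matrix $Y$. For real invertible diagonal $D$, the map $Y\mapsto YDY^\dagger$ is a submersion into the real symmetric, or Hermitian, matrices at every invertible $Y$. Such matrices with a repeated eigenvalue form finitely many submanifolds of codimension at least two.

The pairs $(\omega,Y)$ with $Y$ invertible and $\mathcal K(\omega)$ degenerate therefore have codimension at least two, and their projection on $Y$ is a null set. So almost surely $\mathcal K(\omega)$ has simple spectrum at all real points other than the levels. In the same way, the regular part of $\mathcal K$ at $\epsilon_j$, compressed to $g_j^\perp$, almost surely has simple spectrum.

Near $\epsilon_j$, one eigenvalue thus has a simple pole, and the other $M-1$ are analytic and distinct. On the real axis all derivatives $k_i'$ are negative and locally bounded away from zero, because $\mathcal K'=-\pi^{-1}\sum g_jg_j^\dagger/(\omega-\epsilon_j)^2$. Hence $F$ has no real zeros, and it has a pole of order exactly $2\sigma$ at each level.

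The law of $F$ is invariant under real shifts, since $F$ depends only on the centred series and on $\mathcal K'$. So $\ell(t)=\langle\log|F(\omega+it)|\rangle$ does not depend on $\omega$. It is even, and by (B.3) it is locally integrable. Let $\mathfrak m(dt)$ be the mean number of zeros per unit of $\omega$ with imaginary part in $dt$. Averaging $\nabla^2\log|F|$ gives
$$\ell''=2\pi(\mathfrak m-2\sigma\delta_0).$$
For $t>0$ the function $\ell$ is convex, and by (B.3) it is $O(\log t)$ at infinity. Thus $\ell'(\pm\infty)=0$, and
$$
-\ell'(t)=2\pi\,\mathfrak m\big((t,\infty)\big)\quad(\text{a.e. }t>0),\qquad\mathfrak m(\mathbb R)=2\sigma.\tag{B.4}
$$
The measure $\mathfrak m$ is even and has no atom at zero, so its mass on $t>0$ is $\sigma$. This completes the proof.
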